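# The Price of Fixed Visit Times for Linear Dwell Tasks with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that must inspect a station within a time window can let the wind decide when the visit happens, or it can fix the time beforehand and use feedback to keep it. We ask how much the second choice costs. The plant is linear, the disturbance set is a symmetric polytope, and the stations and constraint sets are convex with nonempty interior. The price is the factor by which the stations and constraint sets must be enlarged before a winnable task can be won with fixed times. If the windows admit $N$ schedules, the price is at most $N^{2+o(1)}$, whatever the dimension, horizon and plant matrices. It is at most $N^{3/2+o(1)}$ when the horizon and the number of facets of the disturbance set are polynomial in $N$. A single window attains each exponent, on plants whose dimension grows with $N$. With $K$ windows of two starts each, a three-state plant has price $2^K$ up to a factor $O(K)$. The proofs give a causal counterpart of Ball's plank theorem, in which the exponent one is replaced by two.

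## I. Introduction

A quadrotor flies past a gauge that it must read at some sample of a window. A tailwind brings it there early and a headwind late. A controller that accepts either arrival may have little to do. One that has promised a particular sample must cancel the wind. The promise is attractive because it turns a choice among visit times into a convex constraint. A designer therefore needs to know how much margin it can consume.

Sun et al. [1] certify dwell tasks in both ways. Their branching libraries let the visit times depend on the disturbance. Their single-successor libraries fix one sequence of guaranteed visits. They show that the latter can fail when regions are product boxes and primitives have no position feedback, and they note that other regions and laws lie outside their argument. For linear plants and convex sets, we determine the worst-case loss that remains when every region and every feedback law is allowed.

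The first result bounds this loss by a polynomial in the number $N$ of schedules, independently of the plant and the horizon. The second shows that the exponent is exactly two, and exactly $3/2$ for box disturbances when dimension and horizon are polynomial in $N$. Uncertain arrival times alone would suggest exponent one. The third shows that repeated windows can make the loss exponential in their number, even with three states. The appendices contain the complete proofs.

## II. Visit Schedules and the Price of Fixing Them

### A. What a fixed schedule requires

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad 0\le k<H,$$
with $H\ge1$, known $x_0$ and injective $E$. Each $w_k$ lies in a polytope $W=-W\subset\mathbb R^d$ with nonempty interior and $F$ facets. A *policy* $\pi$ chooses $u_k$ as an arbitrary function of $w_0,\dots,w_{k-1}$, or equivalently of the measured states. We identify a trajectory with its input and disturbance sequences $(\mathbf u,\mathbf w)$.

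The input set $U$, safety sets $S_t$ and stations $R_g$ are convex with nonempty interior. They may be unbounded. Station $g$ has a dwell length $\ell_g\ge0$ and nonempty integer windows $I_{gi}\subseteq[0,H-\ell_g]$. As in [1], the task is
$$u_k\in U,\quad x_t\in S_t,\quad \forall g,i\ \exists s\in I_{gi}:\ x_s,\dots,x_{s+\ell_g}\in R_g .\tag{1}$$
An instance is *winnable* if some policy satisfies (1) for every $\mathbf w\in W^H$.

A *schedule* is an inclusion-minimal set $\sigma$ of pairs $(g,t)$ that contains, for every window $I_{gi}$, a full dwell $(g,s),\dots,(g,s+\ell_g)$ with $s\in I_{gi}$. A trajectory *keeps* $\sigma$ if it meets the input and safety constraints and $x_t\in R_g$ for all $(g,t)\in\sigma$. It satisfies (1) exactly when it keeps some schedule. Let $N$ be the number of schedules. For one window, $N$ is the number of allowed starts.

For a convex set $S$ and $\kappa\ge1$, put
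$$S^\kappa=S+\tfrac{\kappa-1}{2}(S-S).$$
If $S$ has a centre of symmetry, this is dilation by $\kappa$ about that centre. The *$\kappa$-enlarged task* applies this operation to $U$, every $S_t$ and every $R_g$, and leaves $W$ unchanged. The *price* $\kappa^*$ is the infimum of the $\kappa$ for which, in the enlarged task, one policy keeps one schedule for all $\mathbf w\in W^H$.

**Theorem 1 (Polynomial price).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every winnable instance satisfies*
$$\kappa^*\le C_\varepsilon N^{1+\varepsilon}\min\Big\{N,\sqrt{N\ln(4FH)}\Big\}.\tag{2}$$

*Proof sketch.* Trajectories that keep the same schedule are close in a seminorm determined by that schedule. Theorem 4 finds a schedule whose seminorm admits a small causal response to all disturbances. We add this response to one trajectory that keeps the schedule.

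**Theorem 2 (Sharp exponents).** *For every $\varepsilon>0$ and all sufficiently large $N$ there are winnable instances with one station, $\ell=0$, one window of $N$ starts, $H\le2N$ and $O(N^2)$ states, of each of the following kinds:*

*(a) $W$ is an $\ell_1$ ball and $\kappa^*\ge N^{2-\varepsilon}$;*

*(b) $W=[-1,1]$ and $\kappa^*\ge N^{3/2-\varepsilon}$.*

*Proof sketch.* Each allowed start checks one prediction that the controller made earlier about future disturbances. Theorem 5 makes some prediction accurate in every run, although each prediction separately can be far off.

**Theorem 3 (Many windows).** *If $W$ is a box, every winnable instance has $\kappa^*\le1+2dHN$, and an affine policy achieves this bound. For every $K\ge2$ there is a winnable instance with three states, scalar input and disturbance, $H=2K$ and $K$ disjoint windows of two starts, such that*
$$2^K/(64K)\le\kappa^*\le1+4K\,2^K .$$

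*Proof sketch.* Some schedule is kept on a $1/N$ fraction of a grid of disturbance sequences. Differences along grid lines give the columns of a causal gain. Section V-B gives the instance.

### B. Covering game for causal policies

For a seminorm on trajectories, define its *value*
$$L=\inf_\pi\ \sup_{\mathbf w\in W^H}\|(\pi(\mathbf w),\mathbf w)\| .$$

**Theorem 4 (Causal covering).** *Let $\|\cdot\|_1,\dots,\|\cdot\|_N$ be seminorms with values $L_i$, and let $c_i$ be fixed trajectories. Suppose that a policy $\pi$ satisfies*
$$\min_i\|(\pi(\mathbf w),\mathbf w)-c_i\|_i\le1\quad\text{for all }\mathbf w\in W^H .$$
*Then $\min_iL_i$ is at most the right side of (2), for a suitable $C_\varepsilon$.*

*Proof sketch.* For a seminorm of value $L$ we construct a random disturbance under which every policy lands in a given unit ball with probability at most $L^{-1+o(1)}$. We then add scaled independent disturbances, one for each seminorm. If every value is large, the sum escapes all $N$ balls with positive probability.

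A *causal plank* in $W^T$ is a set
$$\{\mathbf w:\ |f(w_k,\dots,w_{T-1})-\theta(w_0,\dots,w_{k-1})|\le1\},$$
where $f$ is linear and $\theta$ is arbitrary. One may regard $\theta$ as a prediction of $f$ announced at sample $k$. The *relative width* of the plank is $1/\max_{W^T}f$.

For constant $\theta$ this is an ordinary plank. Ball [7] proved that planks covering a symmetric convex body have relative widths summing to at least one. Causal planks can do much better.

**Theorem 5 (Thin causal covers).** *For every $\varepsilon>0$ and all sufficiently large $N$, some $W^T$ with $T\le N$ is covered by $N$ causal planks, in each of the following cases:*

*(a) $W$ is an $\ell_1$ ball of dimension at most $N$, and every relative width is at most $N^{-2+\varepsilon}$;*

*(b) $W=[-1,1]$, and every relative width is at most $N^{-3/2+\varepsilon}$.*

*Proof sketch.* Any disturbance that avoids a group of random planks has its future confined to a short list of small boxes. A majority vote over the list predicts one part of that future more accurately. We repeat this inside each part until the remaining uncertainty can be covered directly.

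## III. Using the Bound

In a single-successor library [1], each edge has a source region, a feedback law, one successor region and a label. The label lists the stations guaranteed to contain the next state. We allow arbitrary regions and laws, and take $S_H$ as the terminal requirement.

**Corollary 6 (Single-successor libraries).** *For $\kappa>\kappa^*$, a single-successor library with $H+1$ convex regions certifies the $\kappa$-enlarged task. For $1\le\kappa<\kappa^*$, no single-successor library does.*

*Proof.* Let a policy keep $\sigma$ in the enlarged task. Let $X_t$ be the intersection of $S_t^\kappa$ with the sets $R_g^\kappa$, $(g,t)\in\sigma$. Put $P_H=X_H$ and
$$P_k=\{x\in X_k:\ \exists u\in U^\kappa,\ Ax+Bu+EW\subseteq P_{k+1}\}.$$
These sets are convex. By backward induction, $P_k$ contains every state that the policy reaches at sample $k$, so $x_0\in P_0$. The edges $P_k\to P_{k+1}$, labelled according to $\sigma$, form the library.

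Conversely, a single-successor certificate fixes one sequence of labels. Together with the known initial state, these labels contain a schedule that is kept under every disturbance. ∎

Theorems 1–3 thus bound what branching can gain in this setting. The lower bounds also apply to any receding-horizon guarantee that starts from a robust plan with fixed visit times.

## IV. Related Work

The task and both kinds of library come from Sun et al. [1], whose linear controller uses the tubes of Mayne et al. [2]. Their separation between the libraries rests on the growth of position uncertainty without position feedback. Corollary 6 gives a separation that no choice of feedback removes, together with a limit on its size.

Finite adaptability chooses among a few prepared decisions after uncertainty is revealed [3]. With uncertain constraints, every discrete decision can be needed [4]. Kurtz [5] bounds the required number in two-stage problems, using the dimension and geometry of the uncertainty. Here the discrete decision is fixed while continuous feedback remains free over arbitrarily many stages. We know of no earlier bound for this comparison that is independent of dimension and horizon.

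The plank theorems of Bang [6] and Ball [7], and the extension by Kadets [8] to convex covers of a Euclidean ball, concern fixed sets. Without inputs, Ball's theorem gives Theorem 4 with the bound $N$, because the $i$th ball lies in a plank of relative width $1/L_i$. Theorem 5 shows that this linear bound does not survive causal feedback.

Our lower bound adapts an idea of Alon et al. [9] from hat guessing, where random guesses by some players leave a short list for the others. Our predictions depend on unseen disturbances only through real linear functions. The list therefore consists of boxes and has to be refined recursively. The vote is the halving algorithm [10]. Interpolating a policy from vertex disturbances is standard in min-max control [11].

## V. Examples

### A. How many schedules does a clock offset create?

Take the offset family $[a-j,b-j]$, $0\le j\le D$, of [1], with $D\le a$ and $D\le\Delta=b-a$. There are $\Delta-D+1$ starts that serve every offset. Each other useful start serves either a suffix $[i,D]$ with $i\ge1$ or a prefix $[0,i']$ with $i'<D$. Each such set arises from one start. A suffix and a prefix cover all offsets exactly when $i'\ge i-1$. Hence
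$$N\le\Delta-D+1+D(D+1)/2 ,$$
and the price is polynomially bounded in the window width, uniformly over all plants of Section II.

### B. Can three states lose an exponential factor?

Put $a=\sqrt{2-1/K}$, $b=1/\sum_{i=0}^{2K-1}a^i$ and $\omega=1/(4K)$. Start the plant
$$p^+=ap+bu+w,\qquad y^+=u,\qquad z^+=y,\qquad |w|\le\omega,$$
at zero, with $U=\mathbb R$. The station is $|y|\le1$, with $\ell=0$ and windows $[2j-1,2j]$ for $1\le j\le K$. Thus $N=2^K$. Safety requires $|y-z-1/b|\le1$ at samples $2,4,\dots,2K$, and $|p|\le2$ at sample $2K$.

*The task is winnable.* Each of the input pairs $(0,1/b)$ and $(-1/b,0)$ serves a window and meets the constraint on $y-z$. Let $h=(1+a)/2$ and $q=p-1/(4h)$. Over two samples these pairs give
$$q\mapsto a^2q\pm h+\xi,\qquad|\xi|\le2h\omega .$$
Since $a^2(1+2\omega)\le2$, choosing the sign opposite to $q$ preserves $|q|\le h(1+2\omega)$. This bound holds initially and implies $|p|<2$.

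*Fixed times are expensive.* Suppose one schedule is always kept in the $\kappa$-enlarged task. Every input then lies within $2\kappa$ of a constant determined by the schedule. Compare the runs with $w_0=\pm\omega$ and no later disturbance. By the choice of $b$, their inputs contribute at most $4\kappa$ to the difference in $p_{2K}$. That difference is itself at most $4\kappa$, so $2\omega a^{2K-1}\le8\kappa$. Bernoulli's inequality gives $a^{2K}\ge2^{K-1}$, and $a<2$. Therefore $\kappa\ge2^K/(64K)$, which proves the lower bound of Theorem 3.

## VI. Scope and Conclusion

For linear plants with convex constraints, the windows alone bound the cost of fixing visit times, and the worst case is $N^{2+o(1)}$. The results concern worst cases and include no simulations. The policy of Theorem 1 may be nonlinear, and we give no efficient way to compute it. Nonlinear dynamics and nonconvex free space are not covered. We leave open the exponent for one window in fixed state dimension, and whether the factor $\sqrt{\ln(4FH)}$ is needed for boxes.

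## Appendix A. Random Disturbances, Coverings and Schedules

### A. Notation and splitting

A *game* has a finite-dimensional space $X$ with a seminorm, and $n$ rounds. In round $k$ the controller picks $u_k$ in a subspace $\mathcal U_k\subseteq X$. The disturbance then picks $w_k$ in a polytope $\mathcal W_k=-\mathcal W_k\subset X$. The setting of Section II-B is such a game, with $X$ the trajectory space.

| Symbol | Meaning |
|---|---|
| $o_\pi(w)$ | Outcome $\sum_k(u_k+w_k)$ under policy $\pi$ |
| $L$ | Value $\inf_\pi\sup_w\lVert o_\pi(w)\rVert$ |
| $V$ | Sequences in which every $w_k$ is a vertex |
| $\lvert x\rvert_k$ | Distance from $x$ to $\mathcal U_{k+1}+\dots+\mathcal U_n$ |
| $L(k,k')$ | Value of rounds $k+1,\dots,k'$ with seminorm $\lvert\cdot\rvert_{k'}$ |
| $\tau(k)$ | Tail value $L(k,n)$, with $\tau(0)=L$ and $\tau(n)=0$ |

All disturbance laws in this appendix have finite support, so policies need not be measurable.

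*Optimal policies.* Policies on $V$ form a finite-dimensional space. The function $\max_{v\in V}\|o_\pi(v)\|$ is a seminorm of an affine function of $\pi$, so it attains its minimum. Extend a minimizer by writing each $w_k$ as the mean of a random vertex, independently over $k$, and averaging the inputs. The extension is causal and, by convexity, has the same bound. Thus $L$ is also the value on $V$.

Replacing $\pi(w)$ by $(\pi(w)-\pi(-w))/2$ gives an odd optimal policy $\pi^*$. It applies zero input as long as all observed disturbances are zero.

*Blocks.* Play an optimal policy for rounds $k+1,\dots,k'$, followed by the inputs that realize $|\cdot|_{k'}$. Add an optimal policy for the later rounds. This proves
$$L(k,k')\ge\tau(k)-\tau(k').\tag{3}$$

*Splitting.* For $\lambda\in[0,1]$, replace a round $(\mathcal U,\mathcal W)$ by the rounds $(\mathcal U,\lambda\mathcal W)$ and $(\{0\},(1-\lambda)\mathcal W)$. Policies transfer in both directions, by adding the two disturbances or by dividing $w$ into $\lambda w$ and $(1-\lambda)w$. All existing tail values are therefore unchanged.

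The tail value at the new cut is Lipschitz in $\lambda$, as one sees by rescaling the first disturbance after the cut. At $\lambda=0$ it equals the tail value before the round, because the first input of $\pi^*$ is zero. At $\lambda=1$ it equals the tail value after the round. By the intermediate value theorem, we can place successive cuts with any prescribed strictly decreasing tail values in $(0,L)$.

Adding the pieces turns a disturbance law for the split game into one for the original game. It retains every guarantee that holds against all policies.

### B. Disturbances that defeat every policy

In the next three lemmas, one law works simultaneously for all policies $\pi$ and all offsets $c\in X$.

**Lemma 7 (One trial).** *If $L>0$, there is a law on $V$ such that, for all $t\ge0$,*
$$\Pr\{\|c+o_\pi(v)\|\le t\}\le\tfrac12+\tfrac{t}{2L}.$$

*Proof.* The vectors in $\mathbb R^V$ that dominate $(\|o_\pi(v)\|)_{v}$ for some $\pi$ form a convex set disjoint from $(-\infty,L)^V$. A separating hyperplane gives a law $\mu$ with $\mathbb E\|o_\pi(v)\|\ge L$ for every $\pi$. Its reflection has the same property, so we may take $\mu$ symmetric. Since $(o_\pi(v)-o_\pi(-v))/2$ is the outcome of a policy, the triangle inequality gives
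$$\mathbb E\|c+o_\pi(v)\|\ge L\quad\text{for all }c,\pi.\tag{4}$$

Fix $c,\pi,t$, and assume that $G=\{v\in V:\|c+o_\pi(v)\|\le t\}$ is nonempty. Define a policy $\pi'$ that follows $\pi$ while the observed prefix extends to a member of $G$. If $v_k$ is the first disturbance to destroy this property, choose $\bar v\in G$ extending $v_1,\dots,v_{k-1}$, as a function of that prefix. Then use the inputs
$$\pi(\bar v)+2\pi^*\big((v-\bar v)/2\big).$$
These agree with $\pi$ through round $k$, so $\pi'$ is causal. The norm $\|c+o_{\pi'}(v)\|$ is at most $t$ on $G$ and at most $t+2L$ elsewhere. Now (4) gives $L\le t+2L(1-\mu(G))$. ∎

**Lemma 8 (Repeated trials).** *If $L>0$ and $J\ge1$ is an integer, there is a law with*
$$\Pr\{\|c+o_\pi(v)\|\le5^{-J}L\}\le(3/4)^J .$$

*Proof.* Choose cuts $0=k_0<\dots<k_J$ with $\tau(k_j)=5^{-j}L$. By (3), block $j$ has value at least $4\cdot5^{-j}L$. Use the law of Lemma 7 independently on each block, and zero disturbances afterwards.

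Let $x_j$ be $c$ plus all moves through round $k_j$, and let $w_{>j}$ be the sum of the later disturbances. An optimal tail policy shows that $|w_{>j}|_{k_j}\le\tau(k_j)$. A final norm of at most $5^{-J}L$ therefore implies
$$|x_j|_{k_j}\le5^{-J}L+\tau(k_j)\le2\cdot5^{-j}L\qquad(1\le j\le J).$$
Conditional on the earlier blocks, Lemma 7 bounds the probability of the $j$th event by $3/4$. ∎

**Lemma 9 (Nearly linear decay).** *For every $\varepsilon>0$ there is $C'_\varepsilon$ such that, if $0<p<1$ and $L\ge C'_\varepsilon p^{-1-\varepsilon}$, some symmetric law satisfies*
$$\Pr\{\|c+o_\pi(v)\|\le1\}\le p .$$

*Proof.* Put $\alpha=1/(1+\varepsilon/2)$. Choose $J$, depending only on $\varepsilon$, such that $\eta=(3/4)^J$ satisfies $5\eta^{1-\alpha}\le(1-\alpha)/2$. Set
$$M=\lceil\log_2(2/p)\rceil,\qquad\delta=(4/p)^{1/\alpha},\qquad q=\lceil\delta\rceil .$$
For a suitable $C'_\varepsilon$ we have $L\ge2\cdot5^JM\delta$. By splitting and (3), divide the game into $M$ blocks, each of value at least $2\cdot5^J\delta$.

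On each block independently, play $sv$. Here $v$ has the law of Lemma 8 for that block, and $s$ is independent and uniform on $\{\frac12+\frac i{2q}:1\le i\le q\}$.

Consider a block from cut $k$ to cut $k'$, and condition on the earlier blocks. Let $x$ and $x'$ be the positions, including $c$, before and after it. Put $\gamma=|x|_k$ and $\gamma'=|x'|_{k'}$. We need two estimates.

First, condition on $s$ and divide the offset and all moves by $s$. Since $s\ge1/2$, Lemma 8 gives
$$\Pr\{\gamma'\le\delta\}\le\eta.\tag{5}$$

Second, condition on $v$ and let $\Sigma$ be the sum of its entries. If $\gamma'\le t$, then $|x+s\Sigma|_k\le t$, because the inputs of the block do not affect $|\cdot|_k$. If this holds for two scalars $s,s'$, the identity
$$(s'-s)x=s'(x+s\Sigma)-s(x+s'\Sigma)$$
gives $|s'-s|\gamma\le2t$. Counting grid points yields, for $\gamma>0$,
$$\Pr\{\gamma'\le t\}\le4t/\gamma+1/q.\tag{6}$$

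Let $\hat\gamma$ be $\gamma$ clipped to $[1,\delta]$. For $1\le t\le\delta$, (5) and (6) imply
$$\Pr\{\gamma'\le t\}\le\min\{\eta,5t/\hat\gamma\},$$
where the second bound is trivial if $\gamma<1$. Put $Y=(\delta/\hat\gamma)^\alpha\in[1,\delta^\alpha]$, and define $Y'$ from $\gamma'$ in the same way. Integrating the tail of $Y'$ gives
$$\mathbb EY'\le1+\int_0^\infty\min\{\eta,5(Y/y)^{1/\alpha}\}\,dy
=1+\frac{5^\alpha\eta^{1-\alpha}}{1-\alpha}\,Y\le1+\frac Y2 .$$

After $M$ blocks, $\mathbb EY\le2+2^{-M}\delta^\alpha$. A final norm of at most one means $Y=\delta^\alpha$. By Markov's inequality this has probability at most $2\delta^{-\alpha}+2^{-M}\le p$. The reflected law obeys the same bound, so multiplying by an independent random sign makes the law symmetric. ∎

### C. From a covering to one schedule

*Proof of Theorem 4.* Put
$$\lambda=\max\big\{1/N,\ (2N\ln(4FH))^{-1/2}\big\},$$
and suppose that $\lambda L_i\ge C'_\varepsilon(2N)^{1+\varepsilon}$ for every $i$. With disturbance set $\lambda W$, the $i$th seminorm has value $\lambda L_i$. Draw independent sequences $\mathbf v^i\in(\lambda W)^H$ from Lemma 9 with $p=1/(2N)$, and set $\mathbf w=\sum_i\mathbf v^i$.

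If $\lambda=1/N$, then $\mathbf w\in W^H$ by convexity. Otherwise write $W=\{w:\psi_j(w)\le1,\ 1\le j\le F\}$. Each $\psi_j(w_k)$ is a sum of $N$ independent centred variables in $[-\lambda,\lambda]$. By Hoeffding's inequality [12], it exceeds one with probability at most $\exp(-1/(2N\lambda^2))=1/(4FH)$. In both cases $\Pr\{\mathbf w\notin W^H\}\le1/4$.

Extend $\pi$ causally by treating inadmissible disturbances as zero. Conditional on the $\mathbf v^j$ with $j\ne i$, the vector $(\pi(\mathbf w),\mathbf w)-c_i$ is a fixed offset plus the outcome of a policy against $\mathbf v^i$. Its $i$th seminorm is at most one with probability at most $1/(2N)$.

With probability at least $1/4$, the sequence $\mathbf w$ is therefore admissible and escapes all $N$ balls. This contradicts the hypothesis. Hence $\min_iL_i<C'_\varepsilon(2N)^{1+\varepsilon}/\lambda$. ∎

*Proof of Theorem 1.* Given $(\mathbf u,\mathbf w)$, let $\xi_t$ be the plant response from the zero initial state. For a schedule $\sigma$, define $\|(\mathbf u,\mathbf w)\|_\sigma$ as the largest of the following gauges:

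- the gauge of $U-U$ at $u_k$, for all $k$;
- the gauge of $S_t-S_t$ at $\xi_t$, for all $t$;
- the gauge of $R_g-R_g$ at $\xi_t$, for $(g,t)\in\sigma$.

Each difference set is a symmetric convex neighbourhood of zero, so this is a seminorm. Two trajectories that keep $\sigma$ differ by at most one in it.

Take a winning policy. For every schedule kept by at least one of its trajectories, choose such a trajectory as $c_\sigma$. Theorem 4 yields a schedule $\sigma$ whose seminorm has value at most the bound $\Lambda>0$ of that theorem. Write $c_\sigma=(\bar{\mathbf u},\bar{\mathbf w})$, and let $\pi^*$ be optimal for this seminorm. Apply
$$\mathbf u=\bar{\mathbf u}+2\pi^*\big((\mathbf w-\bar{\mathbf w})/2\big).$$
The argument of $\pi^*$ lies in $W^H$, and the policy is causal because $\bar{\mathbf w}$ is fixed. Its trajectory differs from $c_\sigma$ by at most $2\Lambda<3\Lambda$. Every quantity constrained to a set $S$ thus lies in $S+3\Lambda(S-S)$. This gives $\kappa^*\le1+6\Lambda$. ∎

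*Proof of Theorem 3.* Rescale $W^H$ to $[-1,1]^{dH}$, and take the grid with $N+1$ equally spaced values in each coordinate. A winning policy keeps some schedule $\sigma$ on at least a $1/N$ fraction of the grid. This exceeds $1/(N+1)$. For every coordinate $j$, two of these points therefore differ only in coordinate $j$, by at least $2/N$.

Let $r_j$ be the difference of their trajectories, divided by the difference in that coordinate. The disturbance part of $r_j$ is the $j$th unit vector. Its inputs vanish through the sample containing coordinate $j$. Its effect on any quantity constrained to a set $S$ lies in $\frac N2(S-S)$.

Fix a trajectory $(\bar{\mathbf u},\bar{\mathbf w})$ of the winning policy that keeps $\sigma$. Then
$$(\bar{\mathbf u},\bar{\mathbf w})+\sum_j(\mathbf w^{(j)}-\bar{\mathbf w}^{(j)})\,r_j$$
defines a causal affine policy. Each constrained quantity lies in $S+dHN(S-S)$, which proves the upper bound. Section V-B proves the lower bound. ∎

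## Appendix B. Thin Causal Covers

We call a causal plank a *test* and say that a disturbance sequence *passes* it when it lies in the plank. Distances in this appendix use the maximum norm.

### A. Probes and short lists

Let $Q\ge4$ be a power of two. Group the disturbances into *rounds*, each a vector in $\mathbb R^Q$. We use linear *probes* $\varphi_1,\dots,\varphi_Q$ of one round with two properties. Each has maximum $\Gamma$, and every admissible round $w$ satisfies $|\varphi_j(w)|\le Q$ for at least half of the indices.

In case (a), a round is one sample in the unit $\ell_1$ ball. Put $\Gamma=Q^2/2$ and $\varphi_j(w)=\Gamma w^{(j)}$. The second property follows from $\sum_j|\varphi_j(w)|\le Q^2/2$.

In case (b), a round is $Q$ consecutive scalar samples. Put $\Gamma=Q^{3/2}/2$ and $\varphi_j(w)=(\Gamma/Q)\langle h_j,w\rangle$, where the $h_j$ are the rows of a Hadamard matrix. The second property follows from $\sum_j\varphi_j(w)^2\le\Gamma^2=Q^3/4$.

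**Lemma 10 (Short list).** *Let $m\ge1$ and $1/Q\le\eta\le1$. There are $n=\lceil73\,mQ\ln(4Q+2)/\eta\rceil$ triples $(j,a,b)\in\{1,\dots,Q\}\times\mathbb R^m\times\mathbb R$ such that, for every admissible round $w$, the set*
$$Z(w)=\{z\in[-1,1]^m:\ |\varphi_j(w)+\langle a,z\rangle-b|>1\text{ for all triples}\}$$
*is covered by fewer than $Q$ closed balls of radius $\eta$.*

*Proof.* Put $M=\lceil\eta Q/(2m)\rceil\le Q$. It suffices that no $Z(w)$ contains $M$ points pairwise more than $\eta$ apart. A maximal separated subset then supplies the centres.

Given $w$ and $M$ such points, round the coordinates of the points to multiples of $1/(2Q)$. They remain at least $\eta/2$ apart. Round each probe value in $[-Q,Q]$ to a multiple of $1/2$, and mark the other probes as large. There are at most $(4Q+2)^{Q+mM}$ rounded configurations.

Draw the triples independently, with $j$, $a$ and $b$ independent and uniform on $\{1,\dots,Q\}$, $[-Q/m,Q/m]^m$ and $[-3Q,3Q]$. A triple *hits* a rounded point $\hat z$ if probe $j$ is not large and its rounded value satisfies
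$$|\hat\varphi_j+\langle a,\hat z\rangle-b|\le\tfrac12 .$$
Each of the two rounding errors is at most $1/4$, so a hit excludes the original point from $Z(w)$.

Fix a configuration, and condition on a probe that is not large. Each point is hit with probability $1/(6Q)$. Two points can both be hit only if $|\langle a,\hat z-\hat z'\rangle|\le1$. Some coordinate of $\hat z-\hat z'$ has size at least $\eta/2$, so this condition has probability at most $2m/(\eta Q)$. By the Bonferroni inequality, some point is hit with probability at least
$$\frac M{6Q}-\binom M2\frac{2m}{\eta Q}\cdot\frac1{6Q}\ge\frac M{12Q}.$$

At least half of the probes are not large. All $n$ triples therefore miss the configuration with probability at most $\exp(-nM/(24Q))$. Since $Q^2/M\le2mQ/\eta$, our choice of $n$ gives
$$nM/(24Q)>(Q+mM)\ln(4Q+2).$$
By a union bound, some choice of triples hits every configuration. ∎

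### B. Refining a forecast

*Proof of Theorem 5.* Fix an integer $r\ge2$ and put
$$\nu=\log_2Q,\qquad\eta=\tfrac12Q^{-1/r},\qquad\rho_i=Q^{1+i/r}\quad(0\le i\le r).$$
Then $\eta\ge1/Q$ and $2\eta\rho_i=\rho_{i-1}$.

A block of level zero is one round $w$, and its *signal* is $\varphi_1(w)$. A block of level $i\ge1$ is an *opening round* followed by $\nu$ blocks of level $i-1$. Its signal vector $z\in\mathbb R^{\nu^i}$ concatenates theirs.

We construct tests with the following property. If a forecast $c$ is supplied before a block of level $i$, and its signals satisfy $\|z-c\|_\infty\le\rho_i$, then some test of that block or of a nested block is passed. The linear functional of each test is fixed in advance. Only its announced value depends on the forecast.

*Level zero.* Use $Q$ tests with $f=z$ and announcements $c-Q+1,\ c-Q+3,\ \dots,\ c+Q-1$. They cover $|z-c|\le Q=\rho_0$.

*Level $i\ge1$.* Apply Lemma 10 with $m=\nu^i$, and let $w$ be the opening round. For each triple, announce before this round the test
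$$f=\varphi_j(w)+\langle a,z\rangle/\rho_i,\qquad\theta=b+\langle a,c\rangle/\rho_i .$$
Suppose that $\|z-c\|_\infty\le\rho_i$ and none of these tests is passed. Then $(z-c)/\rho_i\in Z(w)$. After observing $w$, we can thus list fewer than $Q$ candidate vectors, one of which is within $\eta\rho_i$ of $z$.

Call a candidate *live* if it is within $\eta\rho_i$ of all the signals observed so far in this block. Before each sub-block, look for a vector that is within $\eta\rho_i$ of more than half of the live candidates, on the coordinates of that sub-block. Use it as the forecast if it exists, and use zero otherwise. This rule is causal.

One candidate stays live throughout, and there were fewer than $2^\nu$ initially. In some sub-block, therefore, more than half of the live candidates survive. Its actual signals show that a majority forecast existed. The majority close to the forecast and the majority close to the actual signals share a candidate. The forecast error is thus at most $2\eta\rho_i=\rho_{i-1}$, and induction gives a passed test.

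*Size and width.* Take one block of level $r$ with forecast zero. All signals have size at most $\Gamma\le Q^2=\rho_r$, so the tests cover every disturbance sequence. Each functional attains $\Gamma$ using its first round alone, so each relative width is at most $1/\Gamma$.

There are $\nu^{r-i}$ blocks of level $i$. The number of tests is therefore $O_r(Q^{1+1/r}\log^{r+1}Q)$, and the number of samples is at most $(r+1)Q\nu^r$. Both are at most $Q^{1+2/r}$ for large $Q$.

Given $N$, take the largest power of two with $Q^{1+2/r}\le N$, and repeat tests to obtain exactly $N$. Then $Q>N^{r/(r+2)}/2$. For large $r$, and then large $N$, we have $\Gamma\ge N^{2-\varepsilon}$ in case (a) and $\Gamma\ge N^{3/2-\varepsilon}$ in case (b). ∎

### C. Realizing the cover as a dwell task

*Proof of Theorem 2.* Apply Theorem 5 with $\varepsilon/2$. Let test $i$ have functional $f_i$ and announcement $\theta_i$, made at sample $k_i<T$. Put $H=T+N$.

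The plant has unconstrained inputs $u=(u^0,\dots,u^N)$. Its state is a shift register holding the last $H$ inputs and disturbances, initially zero. It has $O(N^2)$ states. Write $y_t=u^0_{t-1}$. The station is $|y|\le1$, with $\ell=0$ and window $[T+1,T+N]$. The only safety constraint acts on the state at $H$:
$$|y_{T+i}-f_i(\mathbf w)+u^i_{k_i}|\le1\qquad(1\le i\le N).$$
All these sets are convex and symmetric, with zero in their interior.

The policy $u^i_{k_i}=\theta_i$, $y_{T+i}=f_i(\mathbf w)-\theta_i$, with all other inputs zero, is causal and safe. Some test is always passed, so the window is served.

Now suppose that a policy always visits at sample $T+i$ in the $\kappa$-enlarged task. Then $|f_i(\mathbf w)-u^i_{k_i}|\le2\kappa$ for every $\mathbf w$. Choose a maximizer of $f_i$ that vanishes before $k_i$. It and its negative produce the same input $u^i_{k_i}$. Hence $\kappa\ge\frac12\max f_i$, which gives both bounds for large $N$. ∎
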